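\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Standing Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\na}{\mathbb{N}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\Tsm}{\mathcal{T}_{\mathrm{sm}}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\title{\Large\bfseries Algorithmic Strategies and Stochastic Integrals:\\ A Short Proof of Density}
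\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Arandjelovi\'c and Schmock proved that, in the completed filtration of a L\'evy process and for a bounded Borel sigmoidal activation function, every stochastic integral is a limit in the semimartingale topology of integrals of elementary strategies with neural network coefficients.
If trading at stopping times is allowed, an adapted c\`agl\`ad integrand can simultaneously be approximated uniformly on compacts in probability.
We give a short proof of both assertions.
The first follows from a single monotone class argument with cosines of the observations.
For the second, we run through the rational numbers and hold each one for as long as it stays close to the integrand.
Apart from basic facts, the only tools are the functional monotone class theorem and dominated convergence for stochastic integrals.
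The proof applies to every $\re^d$-valued observation process whose completed natural filtration is right-continuous.
\end{abstract}

\noindent\textbf{Keywords.} Neural networks; stochastic integration; semimartingale topology; monotone class theorem; stopping times

\smallskip
\noindent\textbf{MSC 2020.} Primary 60H05; Secondary 41A30, 60G07, 68T07

\smallskip
\noindent\textbf{JEL classification.} C45; G13

\section{Introduction}\label{sec:introduction}
A trading algorithm turns finitely many market observations into finitely many portfolio decisions.
In the deep hedging approach of \citet{buehler19}, each decision is the output of a neural network.
Continuous-time finance admits far more strategies: every predictable process $V$ that is integrable with respect to the price process $X$ has a gain process $V\cdot X=\int V\,\mathrm dX$.
It is natural to ask whether the gains of trading algorithms come arbitrarily close to all of these.

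For functions on $\re^d$, the corresponding question has two classical treatments.
\citet{cybenko89} and \citet{hornik91} argue by duality, and use the Fourier transform to show that a signed measure annihilating all networks is zero.
\citet{hornik89} approximate cosines of affine functions by networks and then apply the Stone--Weierstrass theorem to the algebra spanned by these cosines.
Neural approximation of stochastic integrands under moment conditions is studied by \citet{neufeld22} and \citet{kratsios26}.
Without such conditions, the appropriate notions are uniform convergence on compacts in probability (ucp) and convergence in the semimartingale topology $\Tsm$ of \citet{emery79}.

\citet{as26} answered the question in these topologies.
They call a simple predictable process an \emph{algorithmic strategy} if the position taken at each trading time $\tau$ is a neural network function of $\tau$ and of finitely many values $Y_{t_j\wedge\tau}$ of an observed process $Y$ (see Definition~\ref{def:strategies}).
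For a L\'evy process $Y$, the following statement is their main theorem, in the sharper form of their Theorem~4.5.

\begin{theorem}\label{thm:intro}
Let $Y$ be an $\re^d$-valued process whose completed natural filtration $\FF$ is right-continuous, and let the activation function be bounded, Borel-measurable and sigmoidal.
Let $X$ be a real-valued c\`adl\`ag $\FF$-semimartingale, and let $V$ be predictable and $X$-integrable.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are algorithmic strategies $V^n$ with deterministic trading times such that $V^n\cdot X\to V\cdot X$ in $\Tsm$.
\item If $V$ is c\`agl\`ad, there are algorithmic strategies $V^n$, trading at stopping times, such that both $V^n\to V$ in ucp and $V^n\cdot X\to V\cdot X$ in $\Tsm$.
\end{enumerate}
\end{theorem}

The proof of \citet{as26} first approximates individual positions.
The Hahn--Banach theorem, Orlicz duality and Fourier uniqueness give density of networks in Orlicz spaces (their Theorem~2.16).
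This is transferred to $\Fcal_\tau$-measurable random variables (their Theorem~3.8) through a reduction to countably many observations, martingale convergence in Orlicz norm and Doob--Dynkin factorization.
At stopping times, the transfer also needs the description of $\Fcal_\tau$ for L\'evy filtrations in \citet[Theorem~13.45]{he92}.
A monotone class argument and dominated convergence then give~(a), and the ucp density of simple processes gives~(b).
\citet[Section~2]{a26} notes that these proofs adapt to right-continuous observations in a separable Banach space, again with a right-continuous completed filtration, and obtains in this way a version of~(a) on $[0,1]$ for integrands bounded by one.

We show that the approximation of individual positions can be omitted altogether.
The proof has two ingredients.
\begin{enumerate}[label=\Roman*.]
\item The monotone class argument, which is needed in any case, also does the work of the universal approximation theorem (Proposition~\ref{prop:monotone}).
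We start it from the processes $\cos(f)\ind{(s,t]}$, where $f$ is affine in finitely many observations made by time $s$.
These span an algebra, and they arise from algorithmic strategies by two bounded pointwise limits.
\item A c\`agl\`ad process can be followed by \emph{constant} positions, with all the information carried by the trading times (Proposition~\ref{prop:rationals}).
Constants are neural networks, so~(b) requires no description of $\Fcal_\tau$.
The construction is explicit and does not presuppose the ucp density of simple processes.
\end{enumerate}

Both ingredients build on classical ideas.
The passage from sigmoids to indicators appears in \citet{cybenko89}, and the use of cosines comes from \citet{hornik89}.
Combining trigonometric functions with the monotone class theorem is a familiar way to prove that characteristic functions determine distributions.
Our trading times are a variant of the level-crossing times used by \citet{bichteler81} and \citet{karandikar95}; see also \citet[Theorem~II.10]{protter05}.
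Storing an event in a stopping time is the device behind the generation of the predictable $\sigma$-algebra by stochastic intervals \citep[Theorem~I.2.2]{jacod03}.

Section~\ref{sec:predictable} defines algorithmic strategies and carries out the monotone class argument.
Section~\ref{sec:caglad} constructs the trading times.
Section~\ref{sec:integration} deduces Theorem~\ref{thm:intro}, and Section~\ref{sec:conclusion} contains closing comments.

\section{Neural networks and predictable processes}\label{sec:predictable}
Fix a complete probability space $(\Omega,\Fcal,\PP)$ and an $\re^d$-valued process $Y=(Y_t)_{t\ge0}$.
Let $\Fcal_t$ be generated by the variables $Y_s$, $s\le t$, together with the $\PP$-null sets.
Adaptedness, predictability and stopping times refer to $\FF=(\Fcal_t)_{t\ge0}$.

\begin{assumption}\label{ass:standing}
The filtration $\FF$ is right-continuous.
The function $\psi\colon\re\to\re$ is bounded and Borel-measurable, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$.
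\end{assumption}

The condition on $\FF$ holds for every L\'evy process \citep[Theorem~I.31]{protter05}.
The strategies below are those of \citet[Definitions~3.7 and~4.1]{as26}.

\begin{definition}[Algorithmic strategy]\label{def:strategies}
A neural network on a Euclidean space is a finite linear combination of functions $x\mapsto\psi(a^\top x+\beta)$.
For a finite stopping time $\tau$, let $\NN_\tau(\psi)$ be the set of $\Fcal_\tau$-measurable random variables of the form $g(\tau,Y_{t_1\wedge\tau},\ldots,Y_{t_\ell\wedge\tau})$, where $g$ is a neural network and $0\le t_1<\cdots<t_\ell<\infty$ are deterministic.
The class $\mathcal S(\psi)$ of algorithmic strategies consists of the processes
\begin{equation*}
\varphi_0\ind{\{0\}}+\sum_{k=1}^m\varphi_k\ind{(\tau_k,\tau_{k+1}]}
\end{equation*}
with $m\in\na$, stopping times $0=\tau_0=\tau_1\le\cdots\le\tau_{m+1}<\infty$ and $\varphi_k\in\NN_{\tau_k}(\psi)$.
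Those for which the $\tau_k$ can be taken deterministic form the class $\mathcal E(\psi)$.
\end{definition}

Every $\NN_\tau(\psi)$ contains the constants: take $a=0$ and any $\beta$ with $\psi(\beta)\ne0$.
For deterministic $s\ge0$, we have
\begin{equation*}
\NN_s(\psi)=\operatorname{span}\{\psi(f):f\in\Gamma_s\},\qquad
\Gamma_s\coloneqq\operatorname{span}\bigl(\{1\}\cup\{Y_r^j:r\le s,\ 1\le j\le d\}\bigr).
\end{equation*}
These spaces increase with $s$, so merging time grids shows that $\mathcal E(\psi)$ is a vector space.

Let $\mathcal J$ consist of $\{0\}$ and the intervals $(s,t]$ with $0\le s<t<\infty$.
For $J\in\mathcal J$, abbreviate $\Gamma_J=\Gamma_{\inf J}$ and $\Fcal_J=\Fcal_{\inf J}$.
Then $\psi(f)\ind{J}\in\mathcal E(\psi)$ for every $f\in\Gamma_J$.
The rectangles $A\times J$ with $J\in\mathcal J$ and $A\in\Fcal_J$ generate the predictable $\sigma$-algebra $\mathcal P$ \citep[Theorem~I.2.2]{jacod03}.

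We regard processes as functions on $\Omega\times\re_+$.
\emph{Bounded convergence} means pointwise convergence of a uniformly bounded sequence of functions.
We use the functional monotone class theorem in the following form; see \citet[Theorem~I.8]{protter05}.

\begin{theorem}\label{thm:mct}
Let $\mathcal C$ be a vector space of bounded real functions on a set, containing the constants and closed under bounded convergence.
If $\mathcal M\subseteq\mathcal C$ is closed under products, then $\mathcal C$ contains all bounded $\sigma(\mathcal M)$-measurable functions.
\end{theorem}

Write $\mathcal Z$ for the space of bounded predictable processes that are indistinguishable from zero.

\begin{proposition}\label{prop:monotone}
Let $\mathcal C$ be a vector space of bounded processes that contains $\mathcal E(\psi)$ and $\mathcal Z$ and is closed under bounded convergence.
Then $\mathcal C$ contains all bounded predictable processes.
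\end{proposition}

\begin{proof}
We apply Theorem~\ref{thm:mct} to
\begin{equation*}
\mathcal M\coloneqq\operatorname{span}\{\cos(f)\ind{J}:J\in\mathcal J,\ f\in\Gamma_J\}+\mathcal Z.
\end{equation*}
For $J\in\mathcal J$, $f\in\Gamma_J$ and $\theta\in\re$, we have the bounded limits
\begin{align*}
\psi\bigl(n^2(f-\theta)-n\bigr)\ind{J}&\longrightarrow\ind{\{f>\theta\}}\ind{J},\\
\sum_{|k|\le n^2}\cos(k/n)\bigl(\ind{\{f>k/n\}}-\ind{\{f>(k+1)/n\}}\bigr)\ind{J}&\longrightarrow\cos(f)\ind{J}
\end{align*}
as $n\to\infty$.
The first shows that $\ind{\{f>\theta\}}\ind{J}\in\mathcal C$, and the second then gives $\mathcal M\subseteq\mathcal C$.
Taking $f=0$, we see that $\mathcal M$ contains every $\ind{J}$, so $1=\lim_n\ind{[0,n]}$ belongs to $\mathcal C$.

Next, $\mathcal M$ is closed under products.
A product with a factor in $\mathcal Z$ lies in $\mathcal Z$.
For $J,K\in\mathcal J$, $f\in\Gamma_J$ and $g\in\Gamma_K$,
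\begin{equation*}
\cos(f)\ind{J}\,\cos(g)\ind{K}=\tfrac12\bigl(\cos(f+g)+\cos(f-g)\bigr)\ind{J\cap K},
\end{equation*}
and either $J\cap K$ is empty, or $J\cap K\in\mathcal J$ and $f\pm g\in\Gamma_{J\cap K}$.

It remains to check that $\mathcal P\subseteq\sigma(\mathcal M)$.
Fix $J\in\mathcal J$.
Since $\ind{J}\in\mathcal M$, the sets $A\subseteq\Omega$ with $A\times J\in\sigma(\mathcal M)$ form a $\sigma$-algebra $\mathcal A$.
Every null set $N$ belongs to $\mathcal A$, because $\ind{N\times J}\in\mathcal Z$.
Every $f\in\Gamma_J$ is $\mathcal A$-measurable, because
\begin{equation*}
f\ind{J}=\lim_{n\to\infty}n\cos(f/n-\pi/2)\ind{J}
\end{equation*}
is $\sigma(\mathcal M)$-measurable.
Hence $\Fcal_J\subseteq\mathcal A$, and $\sigma(\mathcal M)$ contains the rectangles that generate $\mathcal P$.
\end{proof}

\section{Approximation of c\`agl\`ad processes by constant positions}\label{sec:caglad}
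Fix an enumeration $(q_k)_{k\in\na}$ of the rational numbers.
To follow a process $V$, we try the positions $q_1,q_2,\ldots$ in turn and keep each one for as long as it is within $\varepsilon$ of $V$.
An unsuitable position is held for no time at all.
The next proposition shows that this rule reaches any finite horizon in finitely many steps, provided the paths of $V$ are c\`agl\`ad, that is, left-continuous with finite right limits.

\begin{proposition}\label{prop:rationals}
Let $V$ be a real-valued adapted process with c\`agl\`ad paths, and let $T,\varepsilon\in(0,\infty)$.
With $\inf\varnothing=\infty$, define
\begin{equation}\label{eq:times}
\tau_1=0,\qquad\tau_{k+1}=T\wedge\inf\{t>\tau_k:|V_t-q_k|>\varepsilon\},\quad k\in\na.
\end{equation}
Then $(\tau_k)_{k\in\na}$ is a nondecreasing sequence of stopping times, and $|V-q_k|\le\varepsilon$ on $(\tau_k,\tau_{k+1}]$.
For each $\omega\in\Omega$, we have $\tau_k(\omega)=T$ for all sufficiently large $k$.
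\end{proposition}

\begin{proof}
By construction, $\tau_k\le\tau_{k+1}\le T$.
For $t\le T$, left-continuity of $V$ gives
\begin{equation*}
\{\tau_{k+1}<t\}=\bigcup_{r\in\mathbb Q\cap(0,t)}\{\tau_k<r\}\cap\{|V_r-q_k|>\varepsilon\}.
\end{equation*}
As $\FF$ is right-continuous, induction shows that each $\tau_k$ is a stopping time.
The bound $|V-q_k|\le\varepsilon$ holds on $(\tau_k,\tau_{k+1})$ by~\eqref{eq:times}, and it extends to $(\tau_k,\tau_{k+1}]$ by left-continuity.

Now fix $\omega$, suppose that $\tau_k<T$ for all $k$, and put $\rho=\lim_k\tau_k$.
There are $a\in\re$ and $b\le T$ such that, for all large $k$,
\begin{equation}\label{eq:flat}
\tau_k<b\qquad\text{and}\qquad|V-a|\le\varepsilon/2\ \text{ on }(\tau_k,b).
\end{equation}
Indeed, if $\tau_k<\rho$ for all $k$, take $a=V_\rho$ and $b=\rho$.
Otherwise $\tau_k=\rho<T$ for large $k$, and we take $a=V_{\rho+}$ and $b\in(\rho,T]$ close enough to $\rho$.
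Infinitely many indices $k$ satisfy $|q_k-a|\le\varepsilon/2$.
For a large such index, $|V-q_k|\le\varepsilon$ on $(\tau_k,b)$, so $\tau_{k+1}\ge b$.
This contradicts~\eqref{eq:flat}.
\end{proof}

\section{Approximation of stochastic integrals}\label{sec:integration}
For a real-valued c\`adl\`ag semimartingale $X$, let $L(X)$ be the vector space of predictable $X$-integrable processes.
It contains the bounded predictable processes and the adapted c\`agl\`ad processes, and indistinguishable integrands have the same integral.
As in \citet{as26}, the integral includes an initial term,
\begin{equation*}
(H\cdot X)_t=H_0X_0+\int_{(0,t]}H_s\,\mathrm dX_s.
\end{equation*}
The topology $\Tsm$ of \citet{emery79} is a metrizable vector topology on the space of semimartingales.
In it, $Z^n\to0$ if and only if $K^n\cdot Z^n\to0$ in ucp for every sequence of predictable processes with $|K^n|\le1$.
For processes that are constant in time, this is convergence in probability.

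Our second tool is the dominated convergence theorem for stochastic integrals \citep[p.~133]{chou80}.
It also follows by applying the ucp version \citep[Theorem~IV.32]{protter05} to the integrands $K^n(H^n-H)$.

\begin{theorem}\label{thm:dct}
Let $G\in L(X)$, and let $H$ and $H^n$, $n\in\na$, be predictable with $|H^n|\le|G|$.
Suppose that, almost surely, $H^n_t\to H_t$ for all $t\ge0$.
Then $H^n,H\in L(X)$ and $H^n\cdot X\to H\cdot X$ in $\Tsm$.
\end{theorem}

We can now prove Theorem~\ref{thm:intro}, which reads as follows in the notation of Definition~\ref{def:strategies}.
The closure and truncation steps in part~(a) are standard, and are the same as in \citet{as26}.

\begin{theorem}\label{thm:main}
Under Standing Assumption~\ref{ass:standing}, let $X$ be a real-valued c\`adl\`ag semimartingale and $V\in L(X)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are $V^n\in\mathcal E(\psi)$ with $V^n\cdot X\to V\cdot X$ in $\Tsm$.
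\item If $V$ is c\`agl\`ad, there are $V^n\in\mathcal S(\psi)$ with $V^n\to V$ in ucp and $V^n\cdot X\to V\cdot X$ in $\Tsm$.
\end{enumerate}
\end{theorem}

\begin{proof}
For~(a), let $\mathcal K$ be the $\Tsm$-closure of the vector space $\{U\cdot X:U\in\mathcal E(\psi)\}$.
The bounded predictable processes $H$ with $H\cdot X\in\mathcal K$ form a vector space that contains $\mathcal E(\psi)$ and $\mathcal Z$.
By Theorem~\ref{thm:dct}, this space is closed under bounded convergence.
Proposition~\ref{prop:monotone} therefore shows that it contains $V\ind{\{|V|\le n\}}$ for every $n$.
Theorem~\ref{thm:dct} with $G=V$ gives $V\cdot X\in\mathcal K$, and~(a) follows because $\Tsm$ is metrizable.

For~(b), we may assume that all paths of $V$ are c\`agl\`ad, by setting $V=0$ on a null set.
Part~(a) for the constant integrator $1$ provides $\varphi_0^n\in\NN_0(\psi)$ with $\varphi_0^n\to V_0$ in probability.
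(If $Y_0=0$, then $V_0$ is almost surely constant, and this constant will do.)
Let $\tau_k^n$ be the times~\eqref{eq:times} for $T=n$ and $\varepsilon=1/n$.
By Proposition~\ref{prop:rationals}, we can choose $m_n\in\na$ with $\PP(\tau^n_{m_n+1}<n)\le2^{-n}$.
Set
\begin{equation}\label{eq:strategy}
U^n=\sum_{k=1}^{m_n}q_k\ind{(\tau_k^n,\tau_{k+1}^n]},\qquad V^n=\varphi_0^n\ind{\{0\}}+U^n.
\end{equation}
Since constants are neural networks, $V^n\in\mathcal S(\psi)$.

We have $|U^n-V|\le1/n$ on $(0,\tau^n_{m_n+1}]$, and $U^n=0$ elsewhere.
By the Borel--Cantelli lemma, almost surely $\tau^n_{m_n+1}=n$ for all large $n$.
Thus, almost surely, $U^n\to V\ind{(0,\infty)}$ uniformly on compact sets, and consequently $V^n\to V$ in ucp.
Moreover, $|U^n|\le|V|+1$, and this bound is adapted and c\`agl\`ad.
Theorem~\ref{thm:dct} now yields
\begin{equation*}
V^n\cdot X=\varphi_0^nX_0+U^n\cdot X\longrightarrow V_0X_0+(V\ind{(0,\infty)})\cdot X=V\cdot X\qquad\text{in }\Tsm.\qedhere
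\end{equation*}
\end{proof}

\begin{remark}
Consecutive trading times in~\eqref{eq:strategy} will often coincide, as the definition of \citet{as26} permits.
Random trading times cannot be avoided in~(b).
For instance, let $Y$ be a Poisson process and $V_t=Y_{t-}$, with $V_0=0$.
Almost surely, $Y$ does not jump on a given finite deterministic grid.
Hence every $U\in\mathcal E(\psi)$ satisfies $\sup_{t\le1}|U_t-V_t|\ge1/2$ almost surely on $\{Y_1\ge1\}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The two parts of the approximation theorem hold for different reasons.
With deterministic trading times, the positions must carry the information, and the product formula for the cosine shows that networks with a bounded sigmoidal activation are rich enough for this.
With stopping times, the trading times can carry the information, and a fixed list of constant positions suffices after time zero.
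The L\'evy property is needed only to ensure that the completed filtration is right-continuous.

Like the original argument, ours gives no rate of approximation.
It also bypasses, and does not reprove, the intermediate results of \citet{as26} on Orlicz norms and on approximation at a prescribed stopping time, which are of independent interest.

\end{document}
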